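\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ttl}[1]{\textup{\textbf{(#1).}}}

\begin{document}

\title{Persistent flow and exponential convergence in\\
distributed event-triggered linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents that solves a linear program in standard
form by running a saddle-point dynamics and broadcasting only when
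local triggers fire. Richert and Cort\'es introduced such an
algorithm, stated its convergence for executions that are persistently
flowing, and conjectured that every execution has this property. We
prove the conjecture. With $n$ variables and $m$ constraints, no agent
broadcasts more than $(n+m)^{O(n)}$ times in a window whose length
does not depend on the data or the initial state, and on some programs
$2^{\Omega(n)}$ broadcasts do occur. An example shows that convergence
requires a correction to one trigger. With this correction, every
execution converges exponentially, at a rate determined by the
constraint matrix. Neither the quadratic regularization of the
original design nor uniqueness of the solution is needed. A variant
with a single trigger has the same convergence guarantee and keeps the
broadcasts of each agent at least $1/9$ time units apart.
\end{abstract}

\section{Introduction}\label{sec:intro}

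Event-triggered communication lets the agents of a network decide for
themselves when their state is worth transmitting. Such a scheme is
useful only if the transmissions do not pile up. This is hard to
ensure in the presence of inequality constraints, because an agent
that reaches the boundary of its feasible set has to report it, the
report changes the motion of its neighbors, and they may in turn be
driven to the boundary. In this paper we determine how long these
chain reactions can last in distributed linear programming, and how
fast the network approaches a solution.

\emph{Literature review.} Our starting point is the algorithm of
Richert and Cort\'es~\cite{RC}. Their main
result~\cite[Theorem~6.3]{RC} asserts that persistently flowing
executions converge asymptotically. It also asserts that an execution
is persistently flowing if the arrivals of each agent at the boundary
are uniformly separated in time. They conjecture that all executions
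are persistently flowing. Their algorithm runs on a quadratic
regularization of the linear program, which is assumed to be exact.

Other work on event-triggered optimization obtains rates or
inter-event bounds in different settings. The asynchronous scheme
of~\cite{KCM} treats strongly convex costs and converges to a
neighborhood of the optimizer. The methods of~\cite{HZMS,LLS} iterate
on a common clock with prescribed summable thresholds. They give an
$O(1/k)$ rate under coupled constraints~\cite{HZMS} and a linear rate
under strong convexity~\cite{LLS}. The work~\cite{SCC} proves
asymptotic convergence with a minimum inter-event time under box
constraints, using a supervisor that updates all agents at once.
Without triggers, exponential convergence of primal-dual dynamics for
consensus optimization is known under metric
subregularity~\cite{CLLC,LWY}. Mode switches of complementarity and
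piecewise affine systems are studied in~\cite{Shen,SP}. Those results
concern exact solutions of differential equations with a continuous
right-hand side. Here the vector field is discontinuous and is sampled
at times created by the switches themselves. We know of no earlier
proof of the conjecture, nor of an asynchronous event-triggered
algorithm for general linear programs that combines exponential
convergence with a minimum inter-event time.

We borrow several tools. The counting argument uses a discrete,
perturbed form of the Rolle theorem for curves of Khovanskii and
Yakovenko~\cite{KY}. Lyapunov functions that add the Lagrangian to a
squared distance appear in~\cite{CLLC,LWY}. The error bound follows
the polyhedral arguments of Hoffman~\cite{Hoffman} and
Robinson~\cite{Robinson}. Comparing the error with the projected
velocity is as in~\cite{SCC}, the Lipschitz projected flow goes back
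to~\cite{Friesz}, and waiting times with clock-dependent Lyapunov
terms are used in~\cite{DBH}.

\emph{Statement of contributions.} Our main result is
Theorem~\ref{th:main}. Its first part proves the conjecture for the
triggers of~\cite{RC} and all positive values of their parameters. It
gives an explicit bound on the number of broadcasts in a time window,
uniform over the problem data and the initial state. The bound is
exponential in the number of variables, and
Theorem~\ref{th:lower} shows that this cannot be avoided.

The second part concerns convergence. We show in
Proposition~\ref{prop:counter} that the error trigger of~\cite{RC} can
leave an agent at a wrong value forever, so the convergence statement
there needs a correction. After amending that trigger, we prove that
all executions converge exponentially. The result covers the
unregularized program, allows error parameters up to $1/20$ in place
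of $1/160$, and drops the degree-dependent restriction on the timers.
Finally, Theorem~\ref{th:dwell} obtains the same convergence with one
trigger in place of five, and with a minimum inter-event time that is
independent of the size of the network.

\emph{Organization.} Section~\ref{sec:prelim} fixes notation and
Section~\ref{sec:problem} describes the network and the algorithm.
Section~\ref{sec:sync} counts the broadcasts of a synchronized group
of agents, and Section~\ref{sec:lyap} develops the Lyapunov analysis.
Section~\ref{sec:main} combines them into the main results.
Section~\ref{sec:examples} contains the counterexample and the lower
bound, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects notation and basic facts on angles and on
quadratic programs.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it
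induces. Inequalities between vectors hold componentwise. For an index
set $Z$, $w_Z$ is the corresponding subvector of $w$.

\subsection{Angular length}

Let $\angle(a,q)\in[0,\pi]$ be the angle between nonzero vectors $a$
and $q$. Set $\angle(a,0)=\angle(0,a)=\pi/2$ for $a\ne0$, and
$\angle(0,0)=0$. This is the spherical distance between the images
under $a\mapsto(a/\|a\|,0)$, $0\mapsto(0,1)$, so the triangle
inequality holds. For all vectors,
\begin{align}
\angle(a,a+q)+\angle(a+q,q)&=\angle(a,q),\label{eq:split}\\
\angle(a,a+g)&\le\pi\gamma\quad\text{if }\|g\|\le\gamma\|a\|,\
\gamma\ge0.\label{eq:small}
\end{align}
For independent $a,q$, \eqref{eq:split} says that $a+q$ lies in the
planar angle between them, and the dependent cases are immediate.
Inequality~\eqref{eq:small} is trivial if $a=0$ or $\gamma\ge1$.
Otherwise the angle is acute and its sine is at most $\gamma$. The
\emph{angular length} of a sequence $a^0,\dots,a^p$ is
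$\ell(a)=\sum_{k<p}\angle(a^k,a^{k+1})$.

\subsection{Quadratic optimization}

Let $n,m\ge1$, $N=n+m$ and $\varepsilon\in[0,1]$. Consider
\begin{equation}\label{eq:qp}
\min\ c^Tx+\tfrac{\varepsilon}{2}\|x\|^2\qquad
\text{s.t.}\quad Ax=b,\quad x\ge0,
\end{equation}
where $A\in\reals^{m\times n}$. With $u=(x,z)\in\reals^N$, the
augmented Lagrangian and its saddle-point field are
\[
L(u)=c^Tx+\tfrac{\varepsilon}{2}\|x\|^2+z^T(Ax-b)+\tfrac12\|Ax-b\|^2,
\qquad f=(-\nabla_xL,\nabla_zL).
\]
The map $f$ is affine with linear part $-M$, where
\[
M=\diag(I,-I)\,S,\qquad
S=\nabla^2L=\begin{pmatrix}\varepsilon I+A^TA&A^T\\A&0\end{pmatrix}.
\]
If \eqref{eq:qp} has a finite optimal value $L_*$, its primal-dual
solutions form a nonempty closed convex set $\U$. By the
Karush-Kuhn-Tucker conditions, $u_*=(x_*,z_*)$ belongs to $\U$ exactly
when $\sigma=-f(u_*)$ satisfies
\begin{equation}\label{eq:kkt}
x_*\ge0,\qquad \sigma\ge0,\qquad \sigma_i=0\ \ (i>n),\qquad
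\sigma^Tu_*=0.
\end{equation}
At such a point, $L(u_*)=L_*$ and $\nabla L(u_*)=\sigma$.

\section{Problem statement and network model}\label{sec:problem}

The network has to solve the linear program given by \eqref{eq:qp}
with $\varepsilon=0$. We assume that it is feasible with a finite
optimal value, so that \eqref{eq:qp} is solvable for every
$\varepsilon\in[0,1]$. As in~\cite{RC}, the constraints are scaled so
that
\[
\textbf{SA:}\qquad\|A\|\le1 .
\]
Then $|u^TSu|\le2\|x\|^2+2\|x\|\|z\|$. Also,
$u^TSu=\varepsilon\|x\|^2+\|Ax+z\|^2-\|z\|^2$. Hence
\begin{equation}\label{eq:norms}
\|M\|=\|S\|\le1+\sqrt2,\qquad S\succeq-I.
\end{equation}
The design in~\cite{RC} takes $\varepsilon=1$ and assumes that the
solution of \eqref{eq:qp} then solves the linear program. We treat all
$\varepsilon\in[0,1]$, and the choice $\varepsilon=0$ needs no such
assumption.

Agent $i\in\{1,\dots,N\}$ holds $u_i$. For each constraint $l$, the
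agents $i\le n$ with $A_{li}\ne0$ and the virtual agent $n+l$ are
mutual neighbors. Thus $f_i$ depends only on the states of $i$ and its
neighbors. Let $\hat u_i$ be the value that agent $i$ last broadcast,
and let $s_i$ be the time elapsed since then. Write
$\hat u=(\hat x,\hat z)$, $e=u-\hat u$ and $v=\dot u$. A broadcast by
$i$ is instantaneous. It resets $\hat u_i$ to $u_i$ and $s_i$ to $0$,
and it does not change $u$. In this notation,
\cite[Algorithm~6.2]{RC} reads as follows.

\begin{algo}\ttl{Richert-Cort\'es algorithm}\label{algo:RC}
Fix $\mu_i,\tau_i,r_i>0$ and start from any state with $x,\hat x\ge0$.
Between broadcasts,
\[
v_i=\begin{cases}0,&\text{if $i\le n$, $\hat u_i=0$ and
$f_i(\hat u)<0$},\\ f_i(\hat u),&\text{otherwise}.\end{cases}
\]
Agent $i$ broadcasts when one of the following holds:
\begin{itemize}
\item[(T1)] $f_i(\hat u)\ne0$ and $e_i^2\ge\mu_if_i(\hat u)^2$;
\item[(T2)] $i\le n$, $\hat u_i>0$ and $u_i=0$;
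\item[(T3)] $i\le n$, $u_i=0$ and $s_i\ge\tau_i$, in which case it
also sends a request to its neighbors;
\item[(T4)] it receives a request;
\item[(T5)] it receives a broadcast while $\min\{s_i,\tau_i\}\le r_i$.
\end{itemize}
\end{algo}

We also consider the algorithm with (T1) replaced by the amended
trigger
\begin{itemize}
\item[(T1$'$)] $e_i\ne0$ and $e_i^2\ge\mu_iv_i^2$.
\end{itemize}
The two triggers differ only for an agent that is at rest and has a
nonzero error.

Broadcasts due at one instant may be processed in any order, singly or
in groups, and each agent broadcasts at most once per instant. A
second broadcast would repeat the same value. This convention is
implicit in~\cite{RC}, since otherwise two synchronized neighbors
would echo each other through (T5) indefinitely.

An \emph{event time} is an instant at which some agent broadcasts.
Once its broadcasts are processed, no trigger holds, and $u$ moves at
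constant velocity until a strictly later event time, if there is one.
A maximal execution is therefore defined on $[0,\infty)$ unless its
event times accumulate. It satisfies $x,\hat x\ge0$ throughout, because
$v_i\ge0$ when $\hat x_i=0$ and (T2) applies when $\hat x_i>0$. It is
\emph{persistently flowing} if it has finitely many event times, or if
for some $\tau_P>0$ infinitely many gaps between consecutive event
times have length at least $\tau_P$.

\begin{problem}\ttl{Guarantees for all executions}
Decide whether every maximal execution of Algorithm~\ref{algo:RC} is
persistently flowing. Bound the number of its broadcasts and its
distance to a solution as functions of time.
\end{problem}

\section{Synchronized broadcasts at the boundary}\label{sec:sync}

Here we study a group of agents that always broadcast together, and do
so only when one of them reaches zero. Section~\ref{sec:main} reduces
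the asynchronous network to this case.

Let $F:\reals^d\to\reals^d$ be affine, and let
$\C\subseteq\{1,\dots,d\}$ be a set of \emph{constrained} coordinates.
A coordinate $i\in\C$ is \emph{blocked} at $w$ if $w_i=0$ and
$F_i(w)<0$. Let $D(w)$ be the diagonal matrix with zeros at the
blocked coordinates and ones at the others. A \emph{contact sequence}
consists of points $w^0,\dots,w^p$, nonnegative on $\C$, such that
\[
w^{k+1}=w^k+h_kD(w^k)F(w^k),\qquad h_k>0,\qquad 0\le k<p,
\]
and such that in each step some $i\in\C$ \emph{makes contact}, meaning
$w_i^k>0=w_i^{k+1}$. Its \emph{duration} is $\sum_kh_k$. In this
section we assume that
\begin{equation}\label{eq:short}
d\le N,\qquad|\C|\le n,\qquad\|J\|\le3,\qquad
\textstyle\sum_kh_k\le1/(3N),
\end{equation}
where $J$ is the linear part of $F$.

A coordinate can make contact twice only if its component of $F$
changes sign in between. The next result shows that the components
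responsible for switching, taken together as a vector, can turn only
by a bounded amount. The bound holds however small that vector is and
however often the switching occurs.

\begin{lemma}\ttl{Bounded turning}\label{lem:turn}
Consider a contact sequence satisfying \eqref{eq:short}. Suppose that
each coordinate outside a set $Z$ is blocked either at all of
$w^0,\dots,w^{p-1}$ or at none of them. Then
$F_Z(w^0),\dots,F_Z(w^p)$ has angular length at most $16N$.
\end{lemma}
\begin{proof}
Let $E$ be the diagonal projection onto the coordinates in $Z$. By
hypothesis, $D_0=D(w^k)(I-E)$ is the same for all $k<p$. Set
\[
\omega=3N,\qquad B=JD_0/\omega,\qquad y_j^k=EB^jF(w^k)\quad
(0\le j\le d),
\]
so that $\|B\|\le1/N$ and $\omega\sum_kh_k\le1$. Since
$F(w^{k+1})=F(w^k)+h_kJD(w^k)F(w^k)$ and $D(w^k)=D_0+D(w^k)E$,
\begin{equation}\label{eq:chain}
y_j^{k+1}=y_j^k+h_k(\omega y_{j+1}^k+\zeta_j^k),\qquad
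\zeta_j^k=EB^jJD(w^k)y_0^k,\qquad 0\le j<d.
\end{equation}
As $N\ge2$, we have
$\sum_j\|\zeta_j^k\|^2\le9\sum_jN^{-2j}\|y_0^k\|^2
\le\omega^2\|y_0^k\|^2$.
Let $Y_j^k=(y_0^k,\dots,y_{j-1}^k)$ for $1\le j\le d$. We have to
bound $\ell(Y_1)$.

We first bound $\ell(Y_d)$. The eigenvalues of $B$ have modulus at
most $1/N$. The absolute values of the nonleading coefficients of its
characteristic polynomial therefore sum to at most $(1+1/N)^d-1<2$. By
the Cayley-Hamilton theorem, $\|y_d^k\|\le2\|Y_d^k\|$. Then
\eqref{eq:chain} gives $\|Y_d^{k+1}-Y_d^k\|\le4\omega h_k\|Y_d^k\|$,
and \eqref{eq:small} gives $\ell(Y_d)\le4\pi$.

Next, for $1\le j<d$, define
\[
a^k=(Y_j^k,0),\qquad q^k=\omega(y_1^k,\dots,y_j^k,y_0^k),\qquad
g^k=(\zeta_0^k,\dots,\zeta_{j-1}^k,-\omega y_0^k).
\]
Then $a^{k+1}=a^k+h_k(q^k+g^k)$ and $\|g^k\|\le2\omega\|a^k\|$. The
vector $q^k$ is a fixed permutation of $\omega Y_{j+1}^k$, so
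$\ell(q)=\ell(Y_{j+1})$. Lemma~\ref{lem:rolle} yields
$\ell(Y_j)\le\ell(Y_{j+1})+5\pi$. Hence $\ell(Y_1)\le5\pi d\le16N$.
\end{proof}

While a nonzero vector turns only a little, its largest component
keeps its sign. This lets us remove the switching coordinates one at a
time.

\begin{proposition}\ttl{Number of contacts}\label{prop:count}
Every contact sequence satisfying \eqref{eq:short} has
\[
p+1\le\Gamma:=(34N\sqrt n)^n .
\]
\end{proposition}
\begin{proof}
Call a coordinate \emph{settled} if it makes no contact and is blocked
either in all steps or in none. Coordinates outside $\C$ are settled.
Any block of consecutive steps is itself a contact sequence, in which
the settled coordinates remain settled. Put $\gamma=34N\sqrt n$. We
prove by induction on $q\le n$ that $p+1\le\gamma^q$ if at most $q$
coordinates are unsettled. For $q=0$ there are no contacts, so $p=0$.

Let $q\ge1$, let $Z$ be the set of unsettled coordinates, and let
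$y^k=F_Z(w^k)$. For $k<p$ we have $y^k\ne0$, because a coordinate
making contact in step $k$ lies in $Z$ and has $F_i(w^k)<0$. Divide
the steps into blocks as follows: a block that starts at step $k_0$
ends just before the first $k>k_0$ with
$\angle(y^{k_0},y^k)\ge1/\sqrt n$. By Lemma~\ref{lem:turn}, there are
at most $1+16N\sqrt n\le\gamma/2$ blocks.

Fix a block. The unit vector $y^{k_0}/\|y^{k_0}\|$ has a component
$i\in Z$ of modulus at least $1/\sqrt n$. Throughout the block,
$y^k/\|y^k\|$ is at distance less than $1/\sqrt n$ from this vector.
Therefore $F_i(w^k)$ has a constant nonzero sign in the block. If the
sign is positive, $i$ is never blocked and makes no contact, so it is
settled in the block. If the sign is negative, $w_i$ decreases while
it is positive and stays blocked once it is zero. Deleting the step in
which $i$ makes contact, if there is one, leaves at most two
sub-blocks, and $i$ is settled in each. By induction, the block has at
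most $2(\gamma^{q-1}-1)+1$ steps. Thus
$p\le\frac\gamma2(2\gamma^{q-1}-1)\le\gamma^q-1$.
\end{proof}

\section{Lyapunov analysis without regularization}\label{sec:lyap}

This section proves exponential convergence for a class of
trajectories that covers both algorithms of Section~\ref{sec:main}.
Consider a continuous, piecewise continuously differentiable $u$ on
$[0,\infty)$, with finitely many broadcasts in each bounded interval.
Let $\lambda=v-f(\hat u)$. We call the trajectory \emph{admissible}
if, between event times,
\begin{itemize}
\item[(A1)] $x\ge0$, $\hat x\ge0$ and $\lambda\ge0$;
\item[(A2)] $\lambda_i>0$ only if $i\le n$, $v_i=-5u_i$ and
$\hat u_i\le\frac94u_i$;
\item[(A3)] $20e_i^2\le v_i^2$ whenever $s_i\ge\frac19$.
\end{itemize}
These conditions imply $\lambda^Tu\ge0$. We write
$R=(\|v\|^2+20\|e\|^2)^{1/2}$.

\subsection{A Lyapunov function and its decrease}

Define
\[
V(u)=\tfrac12\dist(u,\U)^2+\tfrac12(L(u)-L_*),\qquad
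W=V(u)+10\sum_{i=1}^N\max\{0,\tfrac19-s_i\}\,e_i^2 .
\]
Since $\U$ is closed and convex, $V$ is continuously differentiable.
Unlike the function used in~\cite{RC}, it does not depend on which
coordinates are blocked. Let $Q=I+S/2$. By \eqref{eq:norms},
$\frac12I\preceq Q\preceq\frac{3+\sqrt2}2I$. Expanding $L$ around any
$u_*\in\U$ gives, with $\sigma=-f(u_*)$,
\begin{equation}\label{eq:V}
V(u)\le\tfrac12(u-u_*)^TQ(u-u_*)+\tfrac12\sigma^Tu .
\end{equation}
Equality holds when $u_*$ is the projection of $u$ onto $\U$. In
particular, $W\ge V\ge\frac14\dist(u,\U)^2$ when $x\ge0$.

\begin{proposition}\ttl{Evolution of $W$}\label{prop:W}
Along an admissible trajectory, $W$ does not increase at broadcasts,
and $\dot W\le-\frac1{400}(R^2+\lambda^Tu)$ almost everywhere.
\end{proposition}
\begin{proof}
A broadcast by $i$ sets the $i$th term of the sum to zero and changes
no other term of $W$. Between broadcasts, let $u_*$ be the projection
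of $u$ onto $\U$, and write $v=(v_x,v_z)$. Then
\[
\dot V=(u-u_*)^Tv+\tfrac12\nabla L(u)^Tv
=(\hat u-u_*)^Tv+\tfrac12\nabla L(\hat u)^Tv+e^TQv .
\]
We have $v=\lambda-\sigma-M(\hat u-u_*)$ and $v_z=A(\hat x-x_*)$. By
\eqref{eq:kkt}, (A1) and (A2),
\begin{align*}
(\hat u-u_*)^Tv&=\lambda^T(\hat u-u_*)-\sigma^T\hat u
-\varepsilon\|\hat x-x_*\|^2-\|v_z\|^2
\le\tfrac94\lambda^Tu-\|v_z\|^2,\\
\nabla L(\hat u)^Tv&=-\|v_x\|^2+\|v_z\|^2+\lambda^Tv
=-\|v_x\|^2+\|v_z\|^2-5\lambda^Tu .
\end{align*}
Therefore
$\dot V\le-\frac12\|v\|^2-\frac14\lambda^Tu+\|Q\|\|e\|\|v\|$.

If $s_i<1/9$, the derivative of $10\max\{0,\frac19-s_i\}e_i^2$ is at
most
\[
-10e_i^2+\tfrac{20}9|e_i||v_i|\le-5e_i^2+\tfrac{20}{81}v_i^2
\le-5e_i^2+\tfrac14v_i^2 .
\]
If $s_i>1/9$, the derivative is zero, and the same bound holds by
(A3). Summing over $i$ and using $2\sqrt{20}\,\|e\|\|v\|\le R^2$, we
obtain
\[
\dot W\le-\Big(\frac14-\frac{3+\sqrt2}{4\sqrt{20}}\Big)R^2
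-\frac14\lambda^Tu .
\]
The number in parentheses exceeds $0.003>1/400$.
\end{proof}

\begin{remark}\ttl{Role of the regularization}
In~\cite[Remark~5.4]{RC}, the regularization is motivated by the need
for a term $-\|v_x\|^2$ in the derivative of the Lyapunov function.
Here that term comes from the Lagrangian, and it is present when
$\varepsilon=0$.
\end{remark}

\subsection{Error bound and convergence rate}

We next compare $W$ with its rate of decrease.

\begin{lemma}\ttl{Error bound}\label{lem:eb}
There exist $\kappa>0$, depending only on $(A,\varepsilon)$, and
$\theta>0$, depending only on $(A,b,c,\varepsilon)$, such that
\textup{(A1)}, \textup{(A2)} and $R<\theta$ imply
$W\le\kappa(R^2+\lambda^Tu)$.
\end{lemma}
\begin{proof}
For $Z\subseteq\{1,\dots,n\}$, consider the linear system in
$y\in\reals^N$,
\[
\Sigma_Z:\qquad y_i\ge0\ \ (i\le n),\qquad
y_i=0,\ f_i(y)\le0\ \ (i\in Z),\qquad f_i(y)=0\ \ (i\notin Z).
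\]
By \eqref{eq:kkt}, its solutions lie in $\U$. Its coefficient matrix
depends only on $A$, $\varepsilon$ and $Z$. Let $H$ be the largest
constant given by Theorem~\ref{th:hoffman} for these finitely many
matrices. Minimizing the largest violation of the constraints of
$\Sigma_Z$ is a linear program, so the minimum is attained. It is
positive if $\Sigma_Z$ has no solution. Choose $\theta>0$ so that all
these positive minima are at least $2\theta$.

Now take $Z=\{i:\lambda_i>0\}$ and $g=v-Me$. Then $f(u)=g-\lambda$ and
$\|g\|\le2R$, while $\|u_Z\|\le R/5$ by (A2). Thus $u$ violates no
constraint of $\Sigma_Z$ by more than $2R<2\theta$. It follows that
$\Sigma_Z$ is solvable and has a solution $u_*$ with
$\|u-u_*\|\le2HR$. The vector
\[
\sigma=-f(u_*)=\lambda-g-M(u-u_*)
\]
vanishes outside $Z$, so $\sigma^Tu\le\lambda^Tu+(2+6H)R^2/5$. Also,
$W-V\le\frac{10}9\|e\|^2\le R^2$. By \eqref{eq:V}, the claim holds
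with $\kappa=6H^2+H+2$.
\end{proof}

\begin{proposition}\ttl{Exponential convergence}\label{prop:exp}
Let $\alpha=1/(800\kappa)$. For every admissible trajectory, there is
$u_\infty\in\U$ such that
\begin{equation}\label{eq:rate}
\|u(t)-u_\infty\|\le C\exp(-\alpha t),\qquad t\ge0 .
\end{equation}
The rate $\alpha$ depends only on $(A,\varepsilon)$. The constant $C$
depends only on $(A,b,c,\varepsilon)$ and on a bound for
$\|u(0)\|+\|\hat u(0)\|$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:W} and Lemma~\ref{lem:eb}, $W$ is
nonincreasing and $\dot W\le-\min\{2\alpha W,\theta^2/400\}$ almost
everywhere. Since $W\ge0$, we have $2\alpha W\le\theta^2/400$ from
time $t_*=400W(0)/\theta^2$ on. Hence
$W(t)\le W(0)\exp(-2\alpha(t-t_*))$ for all $t\ge0$. By the
Cauchy-Schwarz inequality and Proposition~\ref{prop:W},
$\int_t^{t+1}\|v\|\le20\sqrt{W(t)}$. Summing over unit intervals,
\[
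\int_t^\infty\|v\|\le
\frac{20\sqrt{W(0)}\exp(\alpha t_*)}{1-\exp(-\alpha)}\exp(-\alpha t).
\]
Thus $u$ has a limit $u_\infty$ satisfying \eqref{eq:rate}. The limit
belongs to $\U$ because $\dist(u,\U)^2\le4W\to0$.
\end{proof}

\section{Distributed event-triggered communication}\label{sec:main}

We now return to the asynchronous network. We first analyze
Algorithm~\ref{algo:RC} and then modify it to obtain a minimum
inter-event time.

\subsection{Persistent flow and convergence of all executions}

With $\Gamma=(34N\sqrt n)^n$ as above, let
\[
\delta=\min\Big\{\frac1{3N},\ \min_i\sqrt{\mu_i},\ \min_i\tau_i,\
\min_ir_i\Big\}.
\]

\begin{theorem}\ttl{Persistent flow and exponential convergence}
\label{th:main}
Let $\varepsilon\in[0,1]$ and $\mu_i,\tau_i,r_i>0$. Every maximal
execution of Algorithm~\ref{algo:RC} has the following properties.
\begin{itemize}
\item[\textup{(i)}] With either \textup{(T1)} or \textup{(T1$'$)}, it
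is defined for all $t\ge0$, and each agent broadcasts at most
$2N\Gamma$ times in any window $[t_0,t_0+\delta)$. In particular, it
is persistently flowing with $\tau_P=\delta/(2N^2\Gamma+1)$.
\item[\textup{(ii)}] With \textup{(T1$'$)} and all $\mu_i\le1/20$, it
satisfies \eqref{eq:rate} for some $u_\infty\in\U$. In particular, for
$\varepsilon=0$, $(x(t),z(t))$ converges exponentially to a
primal-dual solution of the linear program.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with (i). Consider the part of the window on which the
execution is defined. Call an event time \emph{new} if some agent
broadcasts then for the first time in the window. There are at most
$N$ new times, and the first event time in the window is one of them.
All other event times therefore lie in at most $N$ open intervals,
each of which starts at a new time and contains none. Fix such an
interval $\mathcal I$. Let $\mathcal B$ be the set of agents that have
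broadcast in the window before $\mathcal I$.

Only agents of $\mathcal B$ broadcast during $\mathcal I$, and they
have $s_i<\delta$. Hence (T3) does not fire in $\mathcal I$, and
consequently neither does (T4). Let $K$ be a connected component of
the graph induced on $\mathcal B$. Since $\delta\le r_i$, trigger (T5)
makes all of $K$ broadcast whenever one member does. The neighbors of
$K$ outside $K$ do not belong to $\mathcal B$, so they are silent in
$\mathcal I$. Therefore $f_K(\hat u)=F(\hat u_K)$ throughout
$\mathcal I$, for a fixed affine map $F$. Its linear part is a
principal submatrix of $-M$ and has norm at most $3$.

Let $t^0<\dots<t^p$ be consecutive broadcast times of $K$ in
$\mathcal I$. Put $w^k=u_K(t^k)$, $h_k=t^{k+1}-t^k$ and
$\C=K\cap\{1,\dots,n\}$. Between $t^k$ and $t^{k+1}$ we have
$\hat u_K=w^k$, so $w^{k+1}=w^k+h_kD(w^k)F(w^k)$. Consider an agent
$i$ that is among the first in $K$ to broadcast at $t^{k+1}$. It has
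received nothing at that instant, so the cause is not (T5). Moreover,
\[
e_i=h_kv_i,\qquad h_k<\sqrt{\mu_i},\qquad|v_i|\le|f_i(\hat u)|,
\]
which excludes both (T1) and (T1$'$). The cause is thus (T2), that is,
$w_i^k>0=w_i^{k+1}$. We conclude that $w^0,\dots,w^p$ is a contact
sequence satisfying \eqref{eq:short}.

By Proposition~\ref{prop:count}, each agent broadcasts at most
$\Gamma$ times in $\mathcal I$. It therefore broadcasts at most
$N(\Gamma+1)\le2N\Gamma$ times in the window. Event times cannot
accumulate, so the execution is defined on $[0,\infty)$. Every window
contains at most $2N^2\Gamma$ event times, and hence an open interval
of length $\tau_P$ without any. This proves (i).

For (ii), it suffices to check admissibility and apply
Proposition~\ref{prop:exp}. We noted in Section~\ref{sec:problem} that
$x,\hat x\ge0$, and $\lambda\ge0$ by the definition of $v$. Between
event times (T1$'$) does not hold, so $e_i^2\le\mu_iv_i^2$ for all
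$i$. This gives (A3). If $\lambda_i>0$, then $i\le n$ and
$\hat u_i=v_i=0$. The same inequality forces $e_i=0$, so $u_i=0$ and
(A2) holds.
\end{proof}

Part (i) with $\varepsilon=1$ and (T1) is the conjecture of~\cite{RC}.
Under the hypotheses of (ii), the two parts together show that, for
fixed data, parameters and initial state, accuracy $\eta$ is reached
after $O(\log(1/\eta))$ broadcasts.

\subsection{Algorithm design with a minimum inter-event time}

The factor $\Gamma$ is due to trigger (T2). This trigger can be
dropped if each agent slows down as it approaches zero.

\begin{algo}\ttl{Single-trigger algorithm}\label{algo:dwell}
Fix $0<\mu_i\le1/20$ and start from $x\ge0$, $\hat u=u$ and $s=0$.
Between broadcasts,
\[
\dot x_i=\max\{f_i(\hat u),-5x_i\}\quad(i\le n),\qquad
\dot z=A\hat x-b .
\]
Agent $i$ broadcasts when both $s_i\ge1/9$ and (T1$'$) hold.
\end{algo}

\begin{theorem}\ttl{Convergence with a minimum inter-event time}
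\label{th:dwell}
For $\varepsilon\in[0,1]$, every maximal execution of
Algorithm~\ref{algo:dwell} is defined for all $t\ge0$ and satisfies
\eqref{eq:rate} for some $u_\infty\in\U$. Consecutive broadcasts of
each agent are at least $1/9$ apart.
\end{theorem}
\begin{proof}
While $\hat u$ is constant, each $u_i$ solves a scalar autonomous
Lipschitz equation. Hence either $v_i$ never vanishes, or $v_i\equiv0$
and $e_i$ is constant. In both cases the trigger holds on a closed set
of times, so the next event time is well defined. The separation of
broadcasts holds by construction and prevents accumulation.

From $\dot x_i\ge-5x_i$ we get $x_i\ge\exp(-5s_i)\hat x_i\ge0$, and
(A1) follows. The trigger enforces (A3). If $\lambda_i>0$, then
$i\le n$ and $v_i=-5x_i$. When $s_i<1/9$, we have
$\hat x_i\le\exp(5/9)x_i$. When $s_i\ge1/9$, (A3) gives
$\hat x_i\le(1+5/\sqrt{20})x_i$. Both factors are less than $9/4$, so
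(A2) holds and Proposition~\ref{prop:exp} applies.
\end{proof}

\section{Examples}\label{sec:examples}

This section shows that Theorem~\ref{th:main}(ii) fails with the
original trigger (T1), and that the bound in
Theorem~\ref{th:main}(i) must be exponential in $n$.

\subsection{An agent stranded by the original trigger}

\begin{proposition}\ttl{Failure of convergence under (T1)}
\label{prop:counter}
There are data and parameters meeting the hypotheses
of~\cite[Theorem~6.3]{RC} for which a persistently flowing execution
of Algorithm~\ref{algo:RC}, with $\varepsilon=1$ and \textup{(T1)},
starts from $\hat u=u$ and converges to an infeasible point.
\end{proposition}
\begin{proof}
Take $A=(\frac12,\frac12)$, $b=\frac12$ and $c=(2.99,-1)$. The linear
program and its regularization both have the solution $(0,1)$. Let
$\mu_1=1/256$, $\mu_2=\mu_3=1/400$, $\tau_i=1/100$ and $r_i=1/200$.
These satisfy the requirements $\mu_i\le1/160$ and
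$r_i\le\tau_i<1/\sqrt{3840}$ of that theorem. A computation gives
\[
f(0,1+4\beta,-8\beta)=(3\beta-2.99,\,-\beta,\,2\beta).
\]
Start from $u=\hat u=(0,5,-8)$ and $s=0$. As long as agent~1 is
silent, agents 2 and 3 broadcast together through (T1) at the times
$k/20$, after which
\[
\hat u=(0,1+4\beta_k,-8\beta_k),\qquad\beta_k=(79/80)^k .
\]
On $[0,1/20]$ we have $e_1=x_1=t/100$, which is below the threshold
$0.01/16$ of (T1). Afterwards $f_1(\hat u)\le-0.0275$. So $x_1$ stays
at $1/2000$, which is below $0.0275/16$. Thus (T1) never fires for
agent~1. Triggers (T2)--(T4) never fire, because $\hat x_1=0$ and
$x_1,x_2>0$ for $t>0$. Trigger (T5) does not fire for agent~1, because
$\min\{s_1,\tau_1\}>r_1$ from time $1/20$ on. Hence agent~1 never
broadcasts, and $x(t)\to(1/2000,1)$, which violates $Ax=b$.
\end{proof}

\subsection{Exponentially many broadcasts}

We first build a long contact sequence and then realize it with a
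linear program. Call a step $w\to w'$ of a contact sequence
\emph{regular} if exactly one coordinate makes contact, and
$F_i(w)\ne0$ for all $i\in\C$ with $w_i=0$. A sequence is regular if
all its steps are. The \emph{zero set} of $w$ is
$\{i\in\C:w_i=0\}$.

\begin{lemma}\ttl{Perturbation of a regular step}\label{lem:regular}
Let $w\to w'$ be a regular step for $F$. Let $\tilde w$ be nonnegative
on $\C$ and zero at the coordinates blocked at $w$. If $\tilde w$ and
the affine map $\tilde F$ are close enough to $w$ and $F$, then there
is a regular step $\tilde w\to\tilde w'$ for $\tilde F$, and
$\tilde w'$ has the same zero set as $w'$. Its length and endpoint
tend to those of the original step as $(\tilde w,\tilde F)\to(w,F)$.
\end{lemma}
\begin{proof}
Blocked coordinates remain blocked. Every other $i\in\C$ has $w_i>0$
or $F_i(w)>0$, so it remains unblocked, and the two velocities are
close. The coordinate making contact has negative velocity and reaches
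zero at a nearby time. Each remaining constrained coordinate either
has positive velocity or is positive at both ends of the original
step, so it is positive at the end of the perturbed one. Finally, for
$i\in\C$, $\tilde w_i=0$ implies $w_i=0$ and hence
$\tilde F_i(\tilde w)\ne0$.
\end{proof}

Consider a regular sequence with all coordinates constrained, and let
$g$ be a sum of some of them. A \emph{gate with input $g$} is an
additional constrained coordinate $y$, with initial value $0$ and
field component $\eta-g$. It grows slowly while the input is zero, and
it returns to zero almost at once when the input is positive.

\begin{lemma}\ttl{Effect of a gate}\label{lem:gate}
For small $\eta>0$, the enlarged system has a regular sequence made of
perturbed copies of the old points, with unchanged zero sets in the
old coordinates, and of some inserted points. For consecutive old
points $P,P'$:
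\begin{itemize}
\item[\textup{(a)}] if $g(P)=0$, then $y(P')>0$ and no point is
inserted between them;
\item[\textup{(b)}] if $g(P)>0$, then $y(P')=0$. One point is inserted
between them if $y(P)>0$, and none otherwise. At the inserted point
$y=0$, and the old coordinates that are positive at $P$ are still
positive.
\end{itemize}
\end{lemma}
\begin{proof}
We argue along the sequence. Assume that the copy of $P$ has the
correct zero set, tends to $P$ as $\eta\to0$, and has $y=O(\eta)$. If
$g(P)=0$, then $y$ grows at rate $\eta$. If $g(P)>0$ and $y=0$, then
$y$ is blocked. In both cases Lemma~\ref{lem:regular} reproduces the
old step. If $g(P)>0$ and $y>0$, then $y$ alone makes contact after
time $O(\eta)$, which creates the inserted point. During this step the
old coordinates move by $O(\eta)$ and the blocked ones stay at zero.
From there $y$ is blocked, and Lemma~\ref{lem:regular} again
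reproduces the old step. In all cases the assumption carries over to
$P'$. The steps are regular because $\eta-g\ne0$ at every point.
\end{proof}

\begin{theorem}\ttl{Exponential lower bound}\label{th:lower}
Let $k\ge1$, $n=4k+3$ and $m=7k-1$. Fix $T>0$, $\varepsilon\in[0,1]$
and any $\mu_i,\tau_i,r_i>0$. There is a linear program of this size
satisfying the assumptions of Section~\ref{sec:problem}, and an
execution of Algorithm~\ref{algo:RC} starting from $\hat u=u$, in
which every agent broadcasts at least $2^k$ times in $(0,T)$. This
holds with both \textup{(T1)} and \textup{(T1$'$)}.
\end{theorem}
\begin{proof}
A \emph{rise} of $g$ is a point of the sequence, neither first nor
last, such that $g>0$ there and $g=0$ at the preceding point. The
constant field $(-1,-1,1)$ has the regular sequence $(1,2,0)$,
$(0,1,1)$, $(0,0,2)$, in which $g=w_3$ has one rise.

We show that four gates double the number of rises. Add successively
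gates $y_1,y_2,y_3,y_4$ with respective inputs $g$, $g$, $y_2$ and
$y_2+y_3$. Let $P$ be a rise of $g$ and $P'$ its successor, and apply
Lemma~\ref{lem:gate} to each gate in turn.
\begin{itemize}
\item The first gate is positive at $P$ and inserts nothing just
before $P$. It inserts a point $P_1$ between $P$ and $P'$, with
$g(P_1)>0$.
\item The second gate likewise inserts $P_2$ between $P$ and $P_1$.
Now $P,P_2,P_1,P'$ are consecutive, $y_2(P)>0$, and $y_2=0$ at the
other three points.
\item The third gate has $y_3(P_2)=0<y_3(P_1)$. The points
$P_2,P_1,P'$ remain consecutive, and $y_2>0$ at the predecessor of
$P_2$.
\item The input of the fourth gate is thus positive at the predecessor
of $P_2$, zero at $P_2$, and positive at $P_1$. Hence $y_4(P_2)=0$,
$y_4(P_1)>0$ and $y_4(P')=0$.
\end{itemize}
The sum $g'=y_2+y_4$ has signs $+,0,+,0$ at $P,P_2,P_1,P'$, and it
vanishes at the first point of the sequence. The next rise of $g$
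comes strictly after $P'$. Therefore $g'$ has at least twice as many
rises as $g$.

After $k$ such stages we have a regular sequence with at least $2^k$
steps for a field $F(\xi)=\eta-G\xi$ on $\reals^n$. Here
$\eta\in\reals^n$, and $G$ is a strictly lower triangular $0$-$1$
matrix. It has $7k-2$ nonzero entries, five from the first stage and
seven from each later one.

We now realize this field. For small $\beta>0$, let
$\Delta=\diag(\beta^2,\beta^4,\dots,\beta^{2n})$ and
$c=-\beta^{-1}\Delta\eta$. Take the constraints
\[
\beta^{j-i-1/2}(x_i+x_j)=0\quad\text{whenever }G_{ji}=1,\qquad
\beta^n(x_1+\dots+x_n)=0 .
\]
The only feasible point is $x=0$, the network is connected, and
$\|A\|\to0$ as $\beta\to0$. Let $G_\beta=\beta\Delta^{-1}A^TA\Delta$.
Its $(j,i)$ entry is $\beta^{1+2(i-j)}(A^TA)_{ji}$. This tends to zero
for $i\ge j$, and it equals $G_{ji}+\beta^{2n+1-2(j-i)}$ for $i<j$.
Thus $G_\beta\to G$. Define, for $\xi,\zeta\in\reals^n$,
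\[
\Phi(\xi,\zeta)=(\Delta\xi,\ \beta A\Delta\zeta),\qquad
F_\beta(\xi,\zeta)=
\big(\eta-\varepsilon\beta\xi-G_\beta(\xi+\beta\zeta),\ \xi\big).
\]
Substitution gives $f\circ\Phi=\beta^{-1}\Phi\circ F_\beta$.

Treat $\zeta$ as unconstrained, with initial value $0$. Our sequence
extends to a regular sequence for the limit field $(F(\xi),\xi)$. By
Lemma~\ref{lem:regular}, applied step by step, $F_\beta$ has a contact
sequence with the same number of steps and with bounded duration as
$\beta\to0$. Its image under $\Phi$ is a contact sequence for $f$,
with step lengths multiplied by $\beta$. Choose $\beta$ so small that
$\|A\|\le1$ and this duration is less than $\min\{T,\delta\}$.

Start Algorithm~\ref{algo:RC} at the first point, with $\hat u=u$ and
$s=0$. As in the proof of Theorem~\ref{th:main}, only (T2) can
initiate an event before time $\delta$, and (T5) then makes the whole
network broadcast. The execution therefore follows the contact
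sequence, and every agent broadcasts at the end of every step.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We have shown that all executions of the Richert-Cort\'es algorithm
are persistently flowing. Its worst-case number of broadcasts in a
short window lies between $2^{\Omega(n)}$ and $2^{O(n\log N)}$. With
one trigger amended, it solves every solvable linear program at an
exponential rate and without regularization, and a single-trigger
variant does so with a fixed minimum inter-event time. We have not
closed the logarithmic gap between the two exponents. We also leave
open whether the broadcast values $\hat x$ always converge under the
original trigger, as they do in Proposition~\ref{prop:counter}.
Communication delays and quantized messages are natural extensions.

\appendix
\section{Auxiliary results}

The first result adapts the Rolle inequality of~\cite{KY} to perturbed
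difference equations.

\begin{lemma}\ttl{Discrete Rolle inequality}\label{lem:rolle}
Let $a^0,\dots,a^p$ and $q^0,\dots,q^p$ satisfy
$a^{k+1}=a^k+h_k(q^k+g^k)$ for $k<p$, where $h_k>0$ and
$\|g^k\|\le\Lambda\|a^k\|$ for some $\Lambda\ge0$. Then
\[
\ell(a)\le\ell(q)+\pi+2\pi\Lambda\textstyle\sum_kh_k .
\]
\end{lemma}
\begin{proof}
Let $\tilde a=a^k+h_kg^k$. By \eqref{eq:small},
$\angle(a^k,\tilde a)\le\pi\Lambda h_k$. By \eqref{eq:split},
$\angle(\tilde a,a^{k+1})=\angle(\tilde a,q^k)-\angle(a^{k+1},q^k)$.
The triangle inequality now gives
\[
\angle(a^k,a^{k+1})\le2\pi\Lambda h_k+\angle(q^k,q^{k+1})
+\angle(a^k,q^k)-\angle(a^{k+1},q^{k+1}).
\]
On summing over $k$, the last two terms telescope to at most $\pi$.
\end{proof}

\begin{theorem}\ttl{Hoffman's bound~\cite{Hoffman}}\label{th:hoffman}
For any matrices $B_1,B_2$ with the same number of columns, there is
$H>0$ with the following property. Whenever the system $B_1y\le d_1$,
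$B_2y=d_2$ is solvable, a point that violates none of its constraints
by more than $\nu$ lies within distance $H\nu$ of a solution.
\end{theorem}

\end{document}
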